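# Plackett–Luce Ranking from Uncorrected Clicks: Optimal Guarantees among Popularity Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that learns from clicks also shapes them, because users favor what is shown first. We study a ranker that makes no correction for this. For each query, it keeps a discounted click count for each of $N$ items and samples a Plackett–Luce ranking from the counts.

We allow any sequence of users with submodular tastes and non-increasing attention down the list. In expectation, the ranker earns a fraction $1/\Gamma$ of the clicks of any fixed ranking. It loses a further $O(\sqrt{NU\log U})$ clicks when tuned to a bound $U$ on that ranking's clicks, and one click per fraudulent click. The factor $\Gamma$ depends only on the class of attention profiles. It is below $2$ for a common log-concave profile, and equals $1+H_{K-1}$ for arbitrary profiles on $K$ positions, where $H$ denotes the harmonic numbers. For every class, no symmetric continuous rule for turning the counts into rankings has a better factor.

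For users who read from the top and agree that one item is better than another, we show that the better item catches up from any deficit. On a fixed list with click probabilities bounded below, Delage's NoRegret KLRank also learns such preferences despite position bias and a small rate of fraud.

## 1 Introduction

Ranking by popularity creates a feedback loop. An item shown near the top receives more attention [8], collects more clicks, and is shown near the top again. An early accident can then decide the outcome, and a better item that joins the library later may never be seen [16, 19]. The usual remedies record where each click occurred and correct for that position.

Delage [5] proposed NoRegret KLRank, which samples Plackett–Luce rankings and fits their weights to clicks by online gradient descent. Its regret bound treats each click as a statement of preference. That paper closes with two open questions. Does the randomness of the rankings protect the mechanism from position bias? Does the mechanism withstand a small proportion of malicious clicks?

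In this paper, we answer both questions for rankers that keep one parameter per item of a query's list. This is the setting of the experiments in [5], where each article belongs to one topic. Most of our results concern Popularity KLRank, which minimizes a discounted form of the same K-L cost and sees only the identities of the clicked items.

1. **Clicks.** Against adaptive submodular users, Popularity KLRank earns a fraction $1/\Gamma$ of the clicks of any fixed ranking, up to a square-root term. Each fraudulent click weakens the bound by one click, and the list may grow (Theorem 4.3).
2. **Optimality.** For every class of attention profiles, $\Gamma$ is the best factor available to any symmetric continuous popularity rule, even one designed for that class (Theorem 4.4). Plackett–Luce sampling is thus optimal for all classes at once.
3. **Order.** Suppose all users read from the top and prefer one item to another. Without fraud, the better item catches up within a time that depends on position bias only through its advantage in first position (Theorem 5.2). On a fixed list with click probabilities bounded below, the original NoRegret KLRank misorders the pair in $O(T^{3/4}+F)$ of $T$ rounds, where $F$ counts fraudulent clicks (Theorem 5.3).
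4. **A unique limit.** In a fixed position-based model with positive, non-increasing attention and no fraud, Popularity KLRank concentrates around a single correctly ordered policy, whatever its history (Theorem 5.4).

Section 2 reviews related work. Section 3 describes the users and the algorithm. Section 4 proves the guarantees on clicks, and Section 5 those on order. Longer proofs are in the appendices.

## 2 Related Work

Most work on biased clicks removes the bias explicitly. Joachims *et al.* [9] and Ai *et al.* [1] reweight clicks by estimated examination probabilities. Oosterhuis and de Rijke [14] sample Plackett–Luce rankings and reweight inferred pairwise preferences. TopRank [10] compares items within randomly shuffled blocks, and our notion of preference in Section 5 is modeled on its exchange assumption. All of these methods use knowledge of what was displayed. We ask what click counts alone can deliver.

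Radlinski *et al.* [17] and Streeter and Golovin [20] obtain a fraction $1-1/e$ of the optimum by running one learner per position. Asadpour *et al.* [2] study submodular users with different levels of patience, which is the model of Section 4. Methods that use positions can achieve better factors than $1/\Gamma$, and our optimality theorem does not apply to them. Section 4.4 shows that a small use of positions also gives our algorithm the factor $1-1/e$, with an additive term that does not grow with the number of positions.

Pandey *et al.* [16] advocate randomized promotion as a cure for entrenchment. Maldonado *et al.* [11] study markets in which choices respond to a power of popularity, and find that the exponent one separates predictable from unpredictable outcomes. In our setting, popularity acts through the whole random ranking.

When only the first position is examined, our problem is an adversarial bandit [3]. Popularity KLRank is then a form of reinforcement with forgetting [6], and NoRegret KLRank is the gradient bandit studied in [12]. Lemma 3.1 is related to the analyses of linear updates in [15, 22].

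We borrow three further ideas. The definition of $\Gamma$ and its dual follow the smoothness method for the price of anarchy [13, 18]. The weights in Section 4.4 come from the classical analysis of the greedy algorithm, used in the spirit of non-oblivious local search [7]. Lemma 5.1 refines the known fact that inclusion probabilities in successive sampling are more even than the drawing probabilities (see [21]).

## 3 A Model of Biased Clicks

We treat one query; different queries keep separate parameters. Its lists $\mathcal I_1\subseteq\mathcal I_2\subseteq\cdots$ are fixed in advance and contain at most $N$ items.

The user at time $t$ may be chosen as a function of the past, but not of the ranking about to be drawn. She produces genuine clicks $X_t\in\{0,1\}^{\mathcal I_t}$. An attacker who sees everything may add clicks, so the engine observes some $Y_t\in\{0,1\}^{\mathcal I_t}$ with $Y_t\ge X_t$. Writing $|\cdot|$ for the number of clicks, let

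$$G=\mathbb E\sum_{t=1}^T|X_t|,\qquad F=\mathbb E\sum_{t=1}^T\big(|Y_t|-|X_t|\big).$$

Throughout, $H_m=1+\frac12+\dots+\frac1m$ and $H_0=0$.

### 3.1 Users and Benchmarks

A user is *top-down* if her probability of clicking item $i$ is a function $v(i\mid\tau)$ of $i$ and of the ordered list $\tau$ of items above it. Her clicks may be correlated in any way. She is *submodular* if

$$v(i\mid\tau)=b_{|\tau|+1}\,f(i\mid\tau),\qquad f(i\mid S):=f(S\cup\{i\})-f(S),$$

where $b$ and $f$ are as follows.

- The *attention profile* $b$ satisfies $1\ge b_1\ge\dots\ge b_K\ge0$, with $b_1>0$ and $b_l=0$ for $l>K$. We assume $K\le|\mathcal I_1|$, and write $B_m=b_1+\dots+b_m$ and $B=B_K$.
- The *taste* $f$ is a set function with $f(\emptyset)=0$. Its increments $f(i\mid S)$ lie in $[0,1]$ and do not increase with $S$.

A ranking that begins with $o=(o_1,\dots,o_K)$ earns from this user

$$\mathrm{val}(o)=\sum_{k=1}^K b_k\,f(o_k\mid\{o_1,\dots,o_{k-1}\}).$$

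A *benchmark with $L$ phases* divides time into $L$ intervals. On each interval it uses one list $o$, made of items present at the start of that interval. The benchmark is fixed in advance, and $G^*$ denotes its expected total value. If the users are also fixed in advance, it can be the best benchmark in hindsight.

**Practical Example (Part 1).** *Give each item an attraction $r_i\in[0,1]$. The taste $f(S)=\sum_{i\in S}r_i$ gives the position-based model. The taste $f(S)=1-\prod_{i\in S}(1-r_i)$ gives the cascade model [4], with $b_l$ the probability that the user's patience reaches position $l$. A user who clicks the first item she sees from a personal set $A$, as in [17], has $f(S)=\mathbf 1\{S\cap A\ne\emptyset\}$. One sequence of users may mix all three kinds.*

### 3.2 Popularity KLRank

Let $p$ be a positive probability vector. The Plackett–Luce distribution $\mathrm{PL}(p)$ fills positions from the top, choosing among the remaining items with probabilities proportional to $p$. For a given user facing $\mathrm{PL}(p)$, let $c_i$ be the probability of a genuine click on $i$, and put

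$$C=\sum_i c_i,\qquad \rho_i=c_i/p_i .$$

**Table 1: Popularity KLRank, with integer memory $M\ge1$**

> Start from any nonnegative counts $n_{1,i}$ that sum to $M$. Later items enter with count $0$. For $t=1,2,\dots$:
>
> 1. Set $p_{t,i}=(1+n_{t,i})/(M+|\mathcal I_t|)$.
> 2. Show a ranking drawn from $\mathrm{PL}(p_t)$.
> 3. Observe $Y_t$ and set $n_{t+1}=\dfrac{M}{M+|Y_t|}\,(n_t+Y_t)$.

The counts always sum to $M$. The algorithm uses neither $K$ nor any information about attention. Its basic property holds for every sequence of clicks.

**Lemma 3.1.** *For every time interval $J$ and every item $i$ present throughout $J$,*

$$\sum_{t\in J}\frac{Y_{t,i}}{p_{t,i}}\le\Big(1+\frac NM\Big)\Big(MH_M+\sum_{t\in J}|Y_t|\Big).$$

*Proof.* For $x\ge0$, define the increasing function

$$h(x)=\int_0^\infty\frac{1-e^{-xs}}{e^s-1}\,ds .$$

Then $h(0)=0$ and $h(x+1)-h(x)=1/(1+x)$, so $h(M)=H_M$. For $x>0$,

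$$xh'(x)=\int_0^\infty e^{-u}\,\frac{u/x}{e^{u/x}-1}\,du .$$

Since $s/(e^s-1)$ decreases from $1$, the function $xh'(x)$ is increasing and at most $1$.

Adding $Y_{t,i}$ to the count of $i$ raises $h$ by exactly $Y_{t,i}/(1+n_{t,i})$. Rescaling then lowers $h$ by at most $\log(1+|Y_t|/M)\le|Y_t|/M$. Hence

$$\frac{Y_{t,i}}{1+n_{t,i}}\le h(n_{t+1,i})-h(n_{t,i})+\frac{|Y_t|}{M}.$$

Sum over $J$ and use $1/p_{t,i}\le(M+N)/(1+n_{t,i})$. □

**Remark 3.2.** *The vector $p_t$ minimizes $-\sum_i(1+n_{t,i})\log p_i$. This is the K-L cost of [5], with the past discounted and one extra click per item. On a fixed list, the algorithm also has low regret for that cost. Indeed, for every probability vector $q$, Lemma 3.1 and $\log x\le x-1$ give*

$$\sum_{t,i}Y_{t,i}\log\frac{q_i}{p_{t,i}}\le(M+N)H_M+\frac NM\sum_t|Y_t| .$$

## 4 Click Guarantees under Unknown Bias

In this section, all users are submodular and their profiles belong to a nonempty set $\mathcal B$. The algorithm does not know $\mathcal B$.

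### 4.1 The Factor $\Gamma$

We first compare Plackett–Luce sampling with sampling with replacement. Let $s_1,s_2,\dots$ be independent draws from $p$, and let $S_l=\{s_1,\dots,s_l\}$. Define

$$\bar\rho_i=\sum_{l=1}^K b_l\,\mathbb E f(i\mid S_{l-1}),\qquad \bar C=\sum_i p_i\bar\rho_i=\sum_{l=1}^K b_l\,\mathbb E f(s_l\mid S_{l-1}).$$

**Lemma 4.1.** *For positive $p$, we have $\rho_i\ge\bar\rho_i$ for all $i$, and hence $C\ge\bar C$.*

*Proof.* Ordering the items by their first appearance in $s_1,s_2,\dots$ produces $\mathrm{PL}(p)$. If $i$ first appears at draw $l$, the set above it is $S_{l-1}$ and its position is at most $l$. The profile is non-increasing, and $f(i\mid S)=0$ when $i\in S$. Therefore

$$c_i\ge\sum_l b_l\,\mathbb E\big[\mathbf 1\{s_l=i\}f(i\mid S_{l-1})\big]=p_i\bar\rho_i .\qquad\square$$

A *test* consists of a profile $b\in\mathcal B$, a taste $f$ on some finite set, a probability vector $p$ on that set, and a list $o$ of $K$ distinct elements. A *certificate* is a vector $(\lambda_0,\dots,\lambda_K)\ge0$ such that every test satisfies

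$$\mathrm{val}(o)\le\lambda_0\bar C+\sum_{k=1}^K\lambda_k\bar\rho_{o_k}.\tag{1}$$

Let $\Gamma=\Gamma(\mathcal B)$ be the least value of $\lambda_0+\dots+\lambda_K$ over all certificates. The certificates form a closed set, which is nonempty by the next result, so the minimum is attained.

**Proposition 4.2.** *We always have $1\le\Gamma\le1+H_{K-1}$. Moreover:*

- *(a) If $\mathcal B$ contains all profiles on $K$ positions, then $\Gamma=1+H_{K-1}$.*
- *(b) If $\mathcal B=\{b\}$, then $\Gamma\le2+\log(B/b_1)$.*
- *(c) If $\mathcal B=\{b\}$ and $b$ is log-concave, meaning that $b_K>0$ and $b_{l+1}/b_l$ is non-increasing for $l\le K$, then $\Gamma=2-b_1/B$.*

The proof is in Appendix A. Part (c) covers geometric attention. It also covers users who read exactly $K$ results, for whom $\Gamma=2-1/K$.

### 4.2 Bounds for Arbitrary Users and a Growing List

**Theorem 4.3.** *For any adaptive sequence of submodular users with profiles in $\mathcal B$, any attacker, and any benchmark with $L$ phases, Popularity KLRank satisfies*

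$$G\ \ge\ \frac{M}{M+N}\cdot\frac{G^*}{\Gamma}-LMH_M-F.\tag{2}$$

*In particular, if $U\ge\max(G^*,3)$ and $M=\lceil\sqrt{NU/(L\log U)}\rceil$, then*

$$G\ \ge\ G^*/\Gamma-O\big(\sqrt{LNU\log U}\big)-F,$$

*with an absolute implied constant.*

*Proof.* Take a certificate with sum $\Gamma$, and let $o_t$ be the benchmark's list at time $t$. Condition on the past and on the current user. Lemma 4.1 and $Y_t\ge X_t$ give

$$\mathbb E|X_t|\ge\bar C,\qquad \mathbb E[Y_{t,i}/p_{t,i}]\ge\bar\rho_i .$$

Apply (1) with $p=p_t$, sum over time, and take expectations:

$$G^*\le\lambda_0G+\sum_{k=1}^K\lambda_k\,\mathbb E\sum_t\frac{Y_{t,o_{t,k}}}{p_{t,o_{t,k}}}.$$

Lemma 3.1, applied on each phase, bounds each of the last $K$ expectations by $(1+N/M)(G+F+LMH_M)$. This quantity also bounds $G$, which proves (2).

The second claim is trivial if $LN\log U>U$. Otherwise, both $NU/M$ and $LMH_M$ are $O(\sqrt{LNU\log U})$, and the claim follows from $M/(M+N)\ge1-N/M$. □

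**Practical Example (Part 2).** *Suppose attention halves at each of the first $K$ positions. Then $\Gamma<3/2$. Without fraud, the tuned algorithm earns at least two thirds of the benchmark's clicks in the long run, however tastes vary. One can always take $U=\max(KT,3)$. A fixed order on a growing list is a benchmark with $L\le N$, so for fixed $K$ the conclusion survives growth to $N=o(\sqrt{T/\log T})$ items.*

*The uncorrected bias is what makes this possible. Take $K=b_1=1$, one item of attraction $1$, and $N-1$ items of attraction $N^{-1/2}$. Plackett–Luce weights equal to the true attractions earn $\sum r_i^2/\sum r_i\le2/\sqrt N$ clicks per round. Sorting by counts never changes its leader. The tuned Popularity KLRank approaches one click per round, because $\Gamma=1$.*

### 4.3 Optimality among Popularity Rules

A *popularity rule* assigns a distribution over rankings to each positive probability vector $p$, of any length. We call it *symmetric* if the uniform vector gives a uniformly random ranking.

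A *population* is a distribution over users. A positive vector $p$ is an *equilibrium* of a rule and a population if the expected click vector at $p$ is a positive multiple of $p$.

**Theorem 4.4.** *Fix $\mathcal B$ and $0<\gamma<\Gamma(\mathcal B)$, and consider submodular users with profiles in $\mathcal B$.*

- *(a) At every equilibrium of the Plackett–Luce rule, no ranking earns more than $\Gamma$ times the rule's clicks.*
- *(b) Every symmetric rule has a population and an equilibrium at which some ranking earns more than $\gamma$ times the rule's clicks.*
- *(c) Let a symmetric rule be continuous at uniform vectors, and use it in Step 2 of Table 1, starting from equal counts. There are a list size $N$ and a constant $\kappa>0$ with the following property. For all large $M$ and all $T\le e^{\kappa M}$, some adaptive sequence of users, with no fraud, gives $G^*\ge\gamma G+\kappa T$ for a fixed ranking.*

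The proof is in Appendix B. For comparison, with $N$ fixed and no fraud, Theorem 4.3 gives $G^*\le\Gamma G+o(T)$ for every fixed ranking whenever $M\to\infty$ and $M\log M=o(T)$. The two factors therefore match for every $\mathcal B$.

### 4.4 What Positions Add

Suppose every user reads exactly $K$ results, so that $b_1=\dots=b_K=1$, and that $K$ is known. Modify Step 3 so that a click in position $l\le K$ is kept with probability $a_l=(1-1/K)^{K-l}$, where $a_K=1$. All other clicks are discarded.

**Theorem 4.5.** *In this setting, the modified algorithm satisfies both bounds of Theorem 4.3 with $1/\Gamma$ replaced by $\alpha=1-(1-1/K)^K>1-1/e$.*

*Proof.* Fix a round and its user. Let $\tilde X$ be the genuine clicks that are kept, let $R_l$ be the set of the top $l$ items, and let $\varphi_l=\mathbb Ef(R_l)$. An item $i\notin R_{l-1}$ is drawn next with probability at least $p_i$. Hence

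$$\mathbb E\tilde X_i/p_i\ge\sum_l a_l\,\mathbb Ef(i\mid R_{l-1}).$$

Submodularity and monotonicity give $\sum_k f(o_k\mid R)\ge\mathrm{val}(o)-f(R)$. Also, $\sum_l a_l=K\alpha$ and $\mathbb E|\tilde X|=\sum_l a_l(\varphi_l-\varphi_{l-1})$. Therefore

$$\frac1K\sum_k\frac{\mathbb E\tilde X_{o_k}}{p_{o_k}}-\mathbb E|\tilde X|\ \ge\ \alpha\,\mathrm{val}(o)-\sum_l a_l\Big(\varphi_l-\big(1-\tfrac1K\big)\varphi_{l-1}\Big)=\alpha\,\mathrm{val}(o)-\varphi_K .$$

Here $\varphi_K=\mathbb E|X|$. Let $\tilde G\le G$ be the expected total of kept genuine clicks. Summing over time and applying Lemma 3.1 to the kept clicks yields

$$\alpha G^*\le G-\tilde G+\Big(1+\frac NM\Big)(\tilde G+F+LMH_M)\le\Big(1+\frac NM\Big)(G+F+LMH_M).$$

The choice of $M$ is handled as before. □

For the single-click users of [17], the additive term against a fixed ranking is $O(\sqrt{NT\log T})$. The bound proved there for Ranked Bandits is $O(K\sqrt{NT\log N})$.

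## 5 Recovering the True Order

We now ask whether the learned weights put better items first. Users need only be top-down. Unless stated otherwise, attention need not decrease and tastes need not be submodular.

A user *prefers $i$ to $j$ with margin $\Delta>0$* if

$$v(i\mid\emptyset)\ge v(j\mid\emptyset)+\Delta\qquad\text{and}\qquad v(i\mid\tau)\ge v(j\mid\tau^*)\quad\text{for all }\tau\not\ni i .$$

Here $\tau^*$ is $\tau$ with $j$, if present, replaced by $i$. In words, when the two items trade places, $i$ does at least as well as $j$ did in the same position.

**Practical Example (Part 3).** *Suppose the user decides whether to examine a position from its rank and from which earlier positions she examined and clicked. She clicks an examined item $x$ with probability $r_x$. Let $r_i>r_j$. If $j\notin\tau$, the second inequality is immediate. Otherwise the examination probability is $\chi(r)=(1-r)\chi_0+r\chi_1$, where $r$ is the attraction of the item in $j$'s place and $\chi_0,\chi_1\ge0$. Then $r_i\chi(r_j)-r_j\chi(r_i)=(r_i-r_j)\chi_0\ge0$. The margin is $r_i-r_j$ times the probability of examining the first position.*

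### 5.1 A Better Item Catches Up

**Lemma 5.1.** *If the user prefers $i$ to $j$ with margin $\Delta$ and $p_i\le p_j$, then $\rho_i\ge\rho_j+\Delta$.*

*Proof.* The probability that the ranking begins with $\tau$ followed by $i$ is $p_i\,\omega(\tau)$, where

$$\omega(\tau)=\prod_{l=1}^{|\tau|}\frac{p_{\tau_l}}{1-p_{\tau_1}-\dots-p_{\tau_l}}.$$

This expression increases with each $p_{\tau_l}$, so $\omega(\tau)\ge\omega(\tau^*)$. The map $\tau\mapsto\tau^*$ is a bijection from the lists that avoid $i$ to the lists that avoid $j$. Thus

$$\rho_i-\rho_j=\sum_{\tau\not\ni i}\big[\omega(\tau)v(i\mid\tau)-\omega(\tau^*)v(j\mid\tau^*)\big].$$

Every term is nonnegative, and the empty list contributes at least $\Delta$. □

**Theorem 5.2.** *Suppose there is no fraud, and every user is top-down and prefers $i$ to $j$ with margin $\Delta$. From any state containing both items, the expected number of rounds until Popularity KLRank has $n_i\ge n_j$ is at most $(M+N)(H_M+1)/\Delta$.*

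*Proof.* Let $\zeta$ be that number of rounds. With $h$ as in Lemma 3.1, put

$$D_t=h(n_{t,j})-h(n_{t,i}),\qquad Z_t=\frac{Y_{t,i}}{1+n_{t,i}}-\frac{Y_{t,j}}{1+n_{t,j}}\le1 .$$

Adding the clicks turns $D_t$ into $D_t-Z_t$. If $t<\zeta$, item $j$ still leads afterwards. Rescaling then cannot increase the difference, because $xh'(x)$ is increasing. Hence $0<D_{t+1}\le D_t-Z_t$ for $t<\zeta$, and so

$$\sum_{t\le\min(\zeta,T)}Z_t\le H_M+1 .$$

For $t\le\zeta$, Lemma 5.1 shows that $Z_t$ has conditional mean at least $\Delta/(M+N)$. Take expectations and let $T\to\infty$. □

### 5.2 The Original NoRegret KLRank

With one score per item, the algorithm of [5] samples from $\mathrm{PL}(p_t)$ with $p_{t,i}\propto e^{\theta_{t,i}}$. Charging the K-L cost once for each click, its update is

$$\theta_{t+1}=\mathcal P_r\big(\theta_t+\eta_t(Y_t-|Y_t|\,p_t)\big),\tag{3}$$

where $\mathcal P_r$ is the projection onto the Euclidean ball of radius $r$ about the origin. The schedule of [5] restarts in cycles. Cycle $m$ has length $2^{m-1}$, a radius $r_m$ proportional to $2^{m/4}$, and step $r_m/\sqrt{2k}$ in its $k$-th round.

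**Theorem 5.3.** *Fix a list of $N$ items. Suppose every user is top-down, satisfies $v\ge\delta>0$, and prefers $i$ to $j$ with margin $\Delta$. There are constants $r_0$ and $A$, depending only on $N$, $\delta$ and $\Delta$, with the following property. For any $r\ge r_0$, any fixed non-increasing positive steps, any starting point in the ball whose coordinates sum to zero, and any attacker, update (3) satisfies*

$$\mathbb E\,\#\{t\le T:\theta_{t,i}\le\theta_{t,j}\}\le A\Big(\frac r{\eta_T}+\sum_{t\le T}\eta_t+F\Big).$$

*Under the schedule of [5], with each cycle started at such a point, this expected count is $O(T^{3/4}+F)$.*

The proof is in Appendix C. The position bias may change adaptively in every round. If users agree on a total order with positive margins, summing over pairs shows that the scores have exactly that order in all but $O(T^{3/4}+F)$ rounds, in expectation.

Sharper sampling breaks Lemma 5.1. Take two items in the position-based model and display them with weights $p^\beta$, where $\beta>1$. When $p_j=2p_i$,

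$$\frac{c_j}{c_i}=\frac{r_j}{r_i}\cdot\frac{2^\beta b_1+b_2}{b_1+2^\beta b_2}.$$

This exceeds $2$ if $b_2/b_1$ is small and $r_j$ is only slightly below $r_i$. The mean step in (3) then widens the lead of the worse item.

### 5.3 A Unique Limit

**Theorem 5.4.** *Fix a list of $N\ge2$ items, with no fraud. Suppose every user has $v(i\mid\tau)=b_{|\tau|+1}r_i$, where $1\ge b_1\ge\dots\ge b_N>0$ and $r_i\in(0,1]$. Then the Plackett–Luce rule has exactly one equilibrium $p^*$, and $r_i>r_j$ implies $p_i^*>p_j^*$. For every $\epsilon>0$, every $M\ge2$ and all initial counts, Popularity KLRank satisfies*

$$\mathbb E\,\#\{t\le T:\|p_t-p^*\|\ge\epsilon\}=O(M\log M+T/M),$$

*with a constant that depends only on $\epsilon$, $b$ and the attractions.*

The proof is in Appendix D. Its main step shows that attention per unit of weight is the gradient of a strictly concave function of the weights.

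## 6 Conclusion

We studied Plackett–Luce rankers that are trained on their own clicks with no correction for position. For submodular users, sampling from discounted counts attains the best worst-case factor available to symmetric continuous popularity rules, for every class of attention profiles. For top-down users who agree on which item is better, the same sampling prevents a worse item from keeping its lead. Under the assumptions of Theorem 5.3, the original NoRegret KLRank has the resistance to bias and fraud anticipated in [5].

Our results use separate parameters for each query and do not cover features shared across overlapping lists. The constants in Theorems 5.3 and 5.4 may be large. We also do not know whether update (3) has a click guarantee like that of Theorem 4.3.

## A Proof of Proposition 4.2

**A sufficient condition.** We claim that $\lambda\ge0$ is a certificate if every $b\in\mathcal B$ satisfies

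$$b_k\le\lambda_kB_m+\lambda_0b_m\qquad(1\le k\le K,\ 1\le m\le K+1).\tag{4}$$

Fix a test and the draws $s_1,\dots,s_K$. Write $O_k=\{o_1,\dots,o_k\}$. Put $g_k(l)=f(o_k\mid O_{k-1}\cup S_l)$ for $0\le l\le K$, and $g_k(K+1)=0$. By submodularity, the numbers $d_{k,m}=g_k(m-1)-g_k(m)$ are nonnegative, and

$$\mathrm{val}(o)=\sum_{k,m}b_kd_{k,m},\qquad \sum_mB_md_{k,m}=\sum_{l\le K}b_lg_k(l-1)\le\sum_{l\le K}b_lf(o_k\mid S_{l-1}).$$

For $l\le K$, we have $\sum_kg_k(l)=f(O_K\cup S_l)-f(S_l)$. Monotonicity therefore gives $\sum_kd_{k,m}\le f(s_m\mid S_{m-1})$ for $m\le K$.

Multiply (4) by $d_{k,m}$, sum over $k$ and $m$, and recall that $b_{K+1}=0$. Taking expectations gives (1).

**Upper bounds.** For (a), take $\lambda_k=1/k$ and $\lambda_0=1-1/K$. If $m\ge k$, then $B_m/k\ge b_k$. If $m<k$, the right side of (4) is at least $b_m(1/k+1-1/K)\ge b_k$. The sum is $1+H_{K-1}$, and this certificate works for every $\mathcal B$.

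For (b), take $\lambda_k=b_k/B_k$ and $\lambda_0=1$. The first term of (4) suffices when $m\ge k$, and the second when $m<k$. Since $b_k/B_k\le\log(B_k/B_{k-1})$ for $k\ge2$, the sum is at most $2+\log(B/b_1)$.

For (c), take $\lambda_k=b_k/B$ and $\lambda_0=1-b_1/B$. Condition (4) becomes $b_k(B-B_m)\le b_m(B-b_1)$. Log-concavity gives $b_1b_{m+l}\le b_mb_{1+l}$ for $l\ge1$. Summing over $l$ and using $b_k\le b_1$ proves the condition.

**Lower bounds.** Use the taste $f(S)=\mathbf 1\{o_k\in S\}$. Concentrating $p$ outside $o$, and then on $o_k$, shows that every certificate satisfies

$$\lambda_k\ge b_k/B,\qquad \lambda_0+\lambda_k\ge b_k/b_1 .$$

The second inequality for $k=1$ and the first for $k\ge2$ give $\Gamma\ge2-b_1/B\ge1$. This completes (c).

For (a), the profile with $k$ leading ones and then zeros gives $\lambda_k\ge1/k$. The profile with $K$ ones gives $\lambda_0+\lambda_K\ge1$. Hence $\Gamma\ge1+H_{K-1}$. □

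## B Proof of Theorem 4.4

**Part (a).** Average (1) over the population and apply Lemma 4.1. At an equilibrium, each averaged $\rho_i$ equals the averaged $C$. The value of any ranking is therefore at most $\Gamma C$.

**A dual mixture.** Choose $z$ with $1/\Gamma<z<1/\gamma$. To each test of positive value, associate the vector

$$(\bar C,\bar\rho_{o_1},\dots,\bar\rho_{o_K})/\mathrm{val}(o).$$

The convex hull of these vectors meets the open set $\{y:\ y_k<z\text{ for all }k\}$. Otherwise, separation would give a probability vector $a$ with $\langle a,y\rangle\ge z$ for every test vector $y$. Then $a/z$ would be a certificate with sum $1/z<\Gamma$.

There are thus finitely many tests $u$ and weights $\alpha_u>0$ such that

$$\sum_u\alpha_u\mathrm{val}^u=1,\qquad\sum_u\alpha_u\bar C^u<z,\qquad\sum_u\alpha_u\bar\rho^{\,u}_{o^u_k}<z\quad(1\le k\le K).\tag{5}$$

**Part (b).** Take $N$ items, of which $1,\dots,K$ are special and the rest ordinary. We build a finite measure on users, giving mass $\alpha_u$ to the following random user.

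She has profile $b^u$. She gives special item $k$ the label $o^u_k$, and gives the ordinary items independent labels drawn from $p^u$. Her taste for a set of items is $f^u$ of its set of labels. This is again a taste. By (5), a ranking that starts with $1,\dots,K$ has total value $1$.

Now show a uniformly random ranking. Given that a particular item is in position $l\le K$, the probability that a special item precedes it is $O(K^2/N)$. When none does, the labels above it are independent draws from $p^u$. As $N\to\infty$, it follows that $N$ times the click rate of an item tends to

- $\sum_u\alpha_u\bar\rho^{\,u}_{o^u_k}$ for special item $k$;
- $\sum_u\alpha_u\bar C^u$ for each ordinary item.

By (5), we can fix $N$ so large that every click rate is below $z/N$.

Call a user with taste $\mathbf 1\{i\in S\}$, and some fixed profile from $\mathcal B$, a *fan* of $i$. She clicks no other item. Add enough fans of each item to raise its rate to exactly $z/N$, and normalize the measure to a population.

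The uniform vector is now an equilibrium of every symmetric rule. Before normalization, the rule earns $z$ and the special ranking earns at least $1$. Their ratio is at least $1/z>\gamma$.

**Part (c).** By continuity, there is $\epsilon>0$ such that two facts hold whenever $\max_i|p_i-1/N|\le\epsilon$. The click rates before adding fans are below $z/N$, and each item is shown first with probability at least $1/(2N)$.

At any such $p$, fans of uniformly bounded total mass can therefore make all rates equal to $z/N$. Let $A$ bound the total mass of all users, including these fans. Divide by $A$ and assign the remaining probability to users with $f=0$.

Put $D_{t,i}=n_{t,i}-M/N$, so that $p_{t,i}-1/N=D_{t,i}/(M+N)$. Until some $|D_{t,i}|$ reaches $\epsilon M$, the adversary draws the user from the population just constructed for $p_t$. Afterwards it sends only users with $f=0$. If $\zeta\le T$ is the number of rounds of the first kind, then

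$$G=(z/A)\,\mathbb E\zeta,\qquad G^*\ge\mathbb E\zeta/A .$$

It remains to show that $\mathbb E\zeta\ge T/2$. In a round of the first kind, write $m=|Y_t|\le K$ and $\xi=Y_{t,i}-m/N$. Given the past, $\mathbb E\xi=0$ and $\mathbb Em=z/A$. Also $|\xi|\le1$, and

$$D_{t+1,i}-D_{t,i}=\xi-\frac m{M+m}(D_{t,i}+\xi).$$

These increments are bounded by $K+1$ in absolute value. For large $M$, their conditional mean is at most $-\kappa_1$ when $D_{t,i}\ge\epsilon M/2$, where $\kappa_1>0$ does not depend on $M$.

To reach $\epsilon M$, the process must gain at least $\epsilon M/4$ during some $\ell$ consecutive steps taken above $\epsilon M/2$. For a given start and length, Azuma's inequality bounds the probability of this by

$$\exp\Big(-\frac{(\kappa_1\ell+\epsilon M/4)^2}{8\ell(K+1)^2}\Big)\le e^{-\kappa_2M},$$

for a constant $\kappa_2>0$. The same argument applies to $-D_{t,i}$. Thus $\mathbb P(\zeta<T)\le2NT^2e^{-\kappa_2M}$, which is at most $1/2$ for large $M$ and $T\le e^{\kappa_2M/4}$.

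We conclude that $G^*-\gamma G\ge(1-\gamma z)T/(2A)$. Take $\kappa=\min\{\kappa_2/4,\,(1-\gamma z)/(2A)\}$. □

## C Proof of Theorem 5.3

Update (3) preserves the hyperplane $\sum_x\theta_x=0$, and we work in it. For the current user, let $d(\theta)=c-Cp$ be the mean of the genuine step $X-|X|p$. Put $Z=\sum_xe^{\theta_x}$. All constants depend only on $N$, $\delta$ and $\Delta$.

**Large scores move inward.** The entropy of $p$ is at most $\log N$, so $\langle p,\theta\rangle\ge\log Z-\log N\ge\theta_{\max}-\log N$. Since $\delta\le c_x\le1$,

$$\langle\theta,d\rangle=\sum_xc_x\big(\theta_x-\langle p,\theta\rangle\big)\le-\delta(\theta_{\max}-\theta_{\min})+N\log N\le-\frac{\delta\|\theta\|}{\sqrt N}+N\log N .$$

With $R=2N^{3/2}(\log N)/\delta$, we obtain

$$\big\langle\theta/\|\theta\|,\,d\big\rangle\le-\frac\delta{2\sqrt N}\qquad\text{when }\|\theta\|\ge R.\tag{6}$$

**A wrong lead shrinks.** Let $g(\theta)=e^{-\theta_i}-e^{-\theta_j}$, which is nonnegative exactly when $\theta_i\le\theta_j$. Since $e^{-\theta_x}=1/(Zp_x)$, the terms containing $C$ cancel, and

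$$\langle\nabla g,d\rangle=-(\rho_i-\rho_j)/Z .$$

By Lemma 5.1, this is at most $-2\kappa:=-\Delta/(Ne^{R+2})$ on $\{g\ge0,\ \|\theta\|\le R+2\}$.

As a function of $\theta$, the quantity $\langle\nabla g,d\rangle$ is a combination of finitely many fixed smooth functions, with coefficients $v(x\mid\tau)\in[0,1]$. It is therefore Lipschitz on this ball, uniformly over users. By compactness, there is $\epsilon>0$ such that

$$\langle\nabla g,d\rangle\le-\kappa\qquad\text{when }g\ge-\epsilon\text{ and }\|\theta\|\le R+2.\tag{7}$$

**A potential.** Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,R+1]$ and to $0$ on $[R+2,\infty)$. Choose a smooth non-decreasing function $\psi$ that vanishes on $[0,R]$ and has slope $1$ on $[R+1,\infty)$. Define

$$V(\theta)=\chi(\|\theta\|)\,(g(\theta)+\epsilon)_+^3+A_0\,\psi(\|\theta\|),$$

where $A_0=1+\sup_\theta|\chi'(\|\theta\|)|\,(g(\theta)+\epsilon)_+^3$. This function is nonnegative and has bounded first and second derivatives. It is $O(r)$ on the ball of radius $r\ge r_0:=R+2$. Beyond radius $r_0$ it is an increasing function of the norm, so the projection never increases it.

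If $\|\theta\|\le R+1$, then (6) and (7) give $\langle\nabla V,d\rangle\le-3\epsilon^2\kappa\,\mathbf 1\{g\ge0\}$.

If $\|\theta\|\ge R+1$, the term containing $\nabla g$ is nonpositive by (7). The coefficient of $\theta/\|\theta\|$ in $\nabla V$ is at least $1$, so (6) gives $\langle\nabla V,d\rangle\le-\delta/(2\sqrt N)$.

Hence, for some $\kappa'>0$ and all $\theta$,

$$\langle\nabla V,d\rangle\le-\kappa'\,\mathbf 1\{\theta_i\le\theta_j\}.$$

**Summation.** The vector $Y_t-|Y_t|p_t$ has norm at most $2N$, and each fraudulent click changes it by at most $2$ in norm. Taylor's theorem gives

$$\kappa'\,\mathbb P(\theta_{t,i}\le\theta_{t,j})\le\frac{\mathbb EV(\theta_t)-\mathbb EV(\theta_{t+1})}{\eta_t}+O(\eta_t)+O\big(\mathbb E[|Y_t|-|X_t|]\big).$$

The steps are non-increasing and $0\le V\le O(r)$. The first terms on the right therefore sum to at most $O(r/\eta_T)$, which proves the first claim.

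Under the schedule of [5], the cycles with $r_m<r_0$ contain a bounded number of rounds. Each later cycle contributes $O(r_m2^{m/2})=O(2^{3m/4})$, plus a constant times its expected number of fraudulent clicks. Summing over cycles gives $O(T^{3/4}+F)$. □

## D Proof of Theorem 5.4

**Existence and order.** The map $p\mapsto c/C$ is continuous on the compact convex set of probability vectors with all $p_i\ge b_N\min_jr_j/N$, and it maps this set into itself. Brouwer's theorem gives an equilibrium $p^*$. All the $\rho_i$ are equal there, so Lemma 5.1 shows that $r_i>r_j$ forces $p_i^*>p_j^*$.

**Concavity.** For a positive weight vector $w$, let $e_i(w)$ be the expected value of $b$ at the position of $i$ under Plackett–Luce sampling. Put $\phi_i(w)=e_i(w)/w_i$. Note that $c_i=r_ie_i$ and $\sum_ie_i=B:=b_1+\dots+b_N$. We claim that

$$\langle\phi(w)-\phi(w'),\,w-w'\rangle<0\qquad\text{for }w\ne w'.\tag{8}$$

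Generate the ranking by independent exponential clocks with rates $w_i$. Let $Q_s$ be the set of clocks that have rung by time $s$. For the profile with $k$ leading ones and then zeros,

$$\phi_i(w)=\int_0^\infty\mathbb P\big(i\notin Q_s,\ |Q_s|<k\big)\,ds .$$

Differentiating the integrand in $w_i$ multiplies it by $-s$. Differentiating it in $w_j$, for $j\ne i$, gives $-s\,\mathbb P(i,j\notin Q_s,\ |Q_s|=k-1)$. The Jacobian of $\phi$ is therefore symmetric, and its quadratic form at a vector $x$ is

$$-\int_0^\infty s\,\mathbb E\Big[\mathbf 1\{|Q_s|=k-1\}\Big(\sum_{i\notin Q_s}x_i\Big)^2+\mathbf 1\{|Q_s|<k-1\}\sum_{i\notin Q_s}x_i^2\Big]\,ds .$$

This form is nonpositive. It is negative definite for $k\ge2$, because $Q_s$ is empty with positive probability. Our profile is a nonnegative combination of these profiles, with weight $b_N>0$ on $k=N$. Integrating along the segment from $w'$ to $w$ proves (8).

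**Uniqueness.** Let $w^*=c(p^*)$, which is a multiple of $p^*$. Then $\phi_i(w^*)=1/r_i$, and $q_i=w_i^*/(r_iB)$ defines a positive probability vector.

Given a positive probability vector $p$, put

$$\sigma(p)=\frac{B}{\sum_ip_i/r_i},\qquad w=\sigma(p)\,p .$$

We have $\langle\phi(w^*),w\rangle=\langle\phi(w^*),w^*\rangle=\langle\phi(w),w\rangle=B$. So (8) gives $\langle\phi(w),w^*\rangle>B$ unless $p=p^*$. Since $\phi_i(w)=\rho_i/(r_i\sigma)$, this says that

$$\Xi(p):=\sum_iq_i\rho_i(p)-\sigma(p)>0\qquad\text{for }p\ne p^* .$$

At any equilibrium, $\rho_i=C$ and $p_i/r_i=e_i/C$. Thus $\sigma=C$ and $\Xi=0$, which proves uniqueness.

The function $\Xi$ is continuous. It tends to infinity at the boundary of the simplex, because $\rho_i\ge b_Nr_i/p_i$ and $\sigma\le B$. It is therefore bounded below by a positive constant on $\{\|p-p^*\|\ge\epsilon\}$.

**Convergence.** It suffices to show that $\sum_t\mathbb E\,\Xi(p_t)=O(M\log M+T/M)$. Lemma 3.1, averaged with the weights $q_i$, gives

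$$\sum_t\mathbb E\Big[\sum_iq_i\rho_i(p_t)-C(p_t)\Big]\le O(M\log M+T/M).$$

Next, Table 1 gives $p_{t+1}-p_t=(Y_t-|Y_t|p_t)/M+O(M^{-2})$. The function $\Lambda(p)=\log\sum_ip_i/r_i$ is smooth and bounded on the closed simplex, and $\sum_ic_i/r_i=B$. Hence

$$M\,\mathbb E\big[\Lambda(p_{t+1})-\Lambda(p_t)\big]=\mathbb E\big[\sigma(p_t)-C(p_t)\big]+O(1/M).$$

Summing over $t$ yields $\sum_t\mathbb E[C(p_t)-\sigma(p_t)]=O(M+T/M)$. Adding the two estimates completes the proof. □
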